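# The largest ball of convergence for Newton-type methods under a Lipschitz condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x^*$ be a simple zero of an operator $F$, and let $F'(x^*)^{-1}F'$ be Lipschitz with constant $L$ on the ball of radius $2/L$ about $x^*$. Newton's method then has convergence radius $2/(3L)$. We study the supremum of the radii of all Newton-type methods. This class allows higher derivatives, adaptive coefficients and memory, but not adjoints or coordinatewise operations. The supremum is exactly $2(\sqrt2-1)/L$ in every real Banach space that is not uniformly non-square, such as $C[0,1]$ or $\mathbb R^N$, $N\ge2$, with the maximum norm. It is $1/L$ in Hilbert spaces. Both values are approached, with any prescribed order of convergence, by constant-coefficient methods that evaluate the derivative once per iteration and use sufficiently many function values. Two-sided bounds involving a center-Lipschitz constant are also proved.

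**Mathematics Subject Classification (2020):** 65J15, 65H10, 47J25.

**Keywords:** Local convergence, optimal radius, frozen derivative, Lipschitz condition, Banach space.

## 1. Introduction

Throughout, $X$ and $Y$ are nonzero real Banach spaces, and $U(v,r)$ is the open ball with center $v$ and radius $r$. We consider a solution $x^*$ of

$$F(x)=0,\tag{1.1}$$

where $F:D\subseteq X\to Y$ is Fréchet-differentiable and $F'(x^*)$ has a bounded inverse. Given $0<L_0\le L$ and $R>0$, we assume that $U(x^*,R)\subseteq D$ and that, for $x,y\in U(x^*,R)$,

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|,\tag{1.2}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|.\tag{1.3}$$

A *method* is a deterministic rule that produces iterates from $F$, a starting point $x_0$ and these constants. Its *radius* on $X$ is the supremum of the numbers $r$ such that the iterates exist and converge to $x^*$ for every such problem on $X$ and every $x_0\in U(x^*,r)$.

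Argyros, Kansal and Kanwar [2] estimated the radius of a fourth-order family from [7]. That family is a special case of the iteration $x_{n+1}=\Phi(x_n)$, where

$$y_0=x,\qquad y_i=x-F'(x)^{-1}\sum_{j<i}a_{ij}F(y_j)\quad(1\le i\le s),\qquad \Phi(x)=y_s,\tag{1.4}$$

and the $a_{ij}$ are real constants. It has $s=3$ and coefficient rows $(1)$, $(1,1/\beta)$, $(1,2-\beta,\beta)$. We call (1.4) a *frozen method*. Such a method needs one derivative and one factorization per iteration.

For $L_0=L$, the radius of Newton's method is $2/(3L)$ [12, 16]. Argyros [1] obtained the estimate $r_A=2/(2L_0+L)$, and optimal balls for Newton's method under more general conditions are given in [9, 18]. Methods of higher order have been treated one at a time, as in [2, 13]. The radius in [2] never exceeds $r_A$, and it is several times smaller in the examples there. Traub and Woźniakowski [17] obtained large radii for interpolatory iterations of high order, but they assume analyticity and solve a polynomial operator equation at each step.

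Barriers for the *order* of all methods with a given number of evaluations are now known [5, 6]. We ask the corresponding question about the *radius*. How large can it be under (1.2) and (1.3), and must it shrink when the order is raised or the derivative is frozen?

The following example suggests the answer. Give $\mathbb R^2$ the norm $|\xi|+|\eta|$, and put

$$F(\xi,\eta)=\Big(\xi-\tfrac12\xi^2-\xi\eta+\tfrac12\eta^2,\ \eta\Big).\tag{1.5}$$

Then $x^*=0$ and $L_0=L=1$. The Newton step from $(0,r)$ leads to $\big(r^2/(2(1-r)),\,0\big)$, so it stops reducing the error at $r=2/3$. We shall see that this failure can be repaired. At

$$r=\rho:=2(\sqrt2-1)=0.8284\ldots,$$

however, the step lands on the second zero $(2,0)$, and $F$ is affine on the whole line through $(0,\rho)$ and $(2,0)$. No further Newton-like correction leaves this line.

We prove that this second obstruction determines the optimal radius. For $L_0=L$ and $R\ge 2/L$, the results are as follows.

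- For every $r<\rho/L$ and every $p$, there is a frozen method of order at least $p$ whose radius is at least $r$ in all Banach spaces. We give it explicitly.
- No Newton-type method (Definition 3.1) has radius greater than $\rho/L$ in a space that is not uniformly non-square.
- In Hilbert spaces, frozen methods of every order approach the radius $1/L$, which no method can exceed.

So neither high order nor a frozen derivative forces a smaller ball. Our methods pay in function values, whose number we do not try to minimize. We know of no earlier determination of the optimal radius for these classes of methods.

Section 2 constructs the methods, Section 3 proves that their limiting radii are optimal, and Section 4 contains examples.

## 2. Local convergence

We first introduce some parameters. Put

$$\kappa=\frac{3L-L_0}{L+L_0}\in[1,3),\qquad \nu(t)=\frac{\kappa L_0t^2}{2(1-L_0t)}\quad\Big(0\le t<\frac1{L_0}\Big),$$

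$$r_B=\frac{2}{L_0\,(1+\sqrt{1+\kappa}\,)},\qquad r_H=\max\Big\{\frac1L,\ \frac{2}{\sqrt5\,L_0}\Big\}.\tag{2.1}$$

The function $\nu$ will bound the error after one Newton step. We have $\nu(t)<2/L_0$ if and only if $t<r_B$. Moreover, $r_B>2/(3L_0)\ge r_A$. If $L_0=L$, then $r_B=\rho/L$ and $r_H=1/L$.

**Theorem 2.1.** *Let $0<r<\min\{R,1/L_0\}$, and let $p\ge2$ be an integer. Consider either of the following situations:*

*(a) $\nu(r)<\min\{R,2/L_0\}$, and $X$ is any Banach space;*

*(b) $r<r_H$, and $X$ is any Hilbert space.*

*Then there is a frozen method, depending only on $L_0,L,R,r,p$ and the situation, with the following property. Whenever (1.2) and (1.3) hold and $\|x_0-x^*\|\le r$, all substeps are defined and lie in $U(x^*,R)$, the iterates converge to $x^*$, and*

$$\|x_{n+1}-x^*\|\le\tfrac12\,r^{1-p}\,\|x_n-x^*\|^p\le\tfrac12\|x_n-x^*\|.\tag{2.2}$$

*If $R\ge2/L_0$, situation (a) covers every $r<r_B$.*

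Frozen methods commute with translations and dilations of the variable, and they do not change when $F$ is multiplied on the left by an invertible operator. We may therefore assume in the proofs that

$$x^*=0,\qquad Y=X,\qquad F'(0)=I,\qquad L_0=1.$$

Write $F(u)=u+N(u)$. By (1.2),

$$\|N'(u)\|\le\|u\|,\qquad \|N(u)\|\le\tfrac12\|u\|^2.\tag{2.3}$$

For the current point $x$, with $\|x\|\le r<1$, put

$$E=N'(x),\qquad J=F'(x)=I+E,\qquad G=J^{-1}F.$$

Then $\|J\|\le2$ and $\|J^{-1}\|\le1/(1-r)$.

We need three lemmas. The first reduces (2.2) to an estimate on one sphere.

**Lemma 2.2.** *Let $A=3/(2(1-r))$. Suppose that a frozen method satisfies $\|\Phi(x)\|\le\frac12rA^{1-p}$ for all problems under consideration and all $x$ with $\|x\|=r$, with substeps in $U(0,R)$. Append $p-1$ steps $w\mapsto w-G(w)$. The resulting frozen method satisfies the conclusions of Theorem 2.1.*

*Proof.* Let $\|x\|=tr$ with $0<t\le1$. The operator $F_t(u)=F(tu)/t$ again satisfies (1.2) and (1.3). The substeps for $F$ from $x$ are $t$ times those for $F_t$ from $x/t$. Hence $\|\Phi(x)\|\le\frac12A^{1-p}\|x\|$.

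If $\|w\|\le\|x\|$, then (2.3) gives

$$\|w-G(w)\|=\|J^{-1}(Ew-N(w))\|\le A\,\frac{\|x\|}{r}\,\|w\|.$$

After $i\le p-1$ appended steps, the norm is therefore at most
$$\tfrac12A^{1-p+i}(\|x\|/r)^i\|x\|\le\|x\|.$$
The case $i=p-1$ is (2.2). $\square$

The next lemma uses the approximation argument that underlies semi-iterative linear solvers [8]. For spectral arguments we complexify $X$ with the norm $\|u+iv\|=\max_\theta\|u\cos\theta+v\sin\theta\|$, which preserves the norms of real operators.

**Lemma 2.3.** *For each $C\ge1$ there is a real polynomial $P$ with $P(0)=1$ such that $\|P(K)\|\le1/4$ for every operator $K$ on a Banach space satisfying*

$$\|K\|\le C,\qquad \|(K+tI)^{-1}\|\le C\quad\text{for all }t\ge0.\tag{2.4}$$

*Proof.* Let
$$\Omega=\{z\in\mathbb C:\ |z|\le2C,\ \operatorname{dist}(z,(-\infty,0])\ge1/(2C)\}.$$
By Neumann series, the resolvent of $K$ exists and has norm at most $2C$ outside the interior of $\Omega$.

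The compact set $\Omega$ omits $0$ and has connected complement. By Runge's theorem, $1/z$ is a uniform limit on $\Omega$ of polynomials $q$. They can be taken real, because $\Omega$ is symmetric about the real axis. For $P(z)=1-zq(z)$, the Cauchy integral formula gives

$$\|P(K)\|\le\frac C\pi\operatorname{length}(\partial\Omega)\,\max_\Omega|P|.$$

This is at most $1/4$ for a suitable $q$ independent of $K$. $\square$

Following a homotopy in small steps is classical [3, 11]. We need to do so with a single derivative and with coefficients fixed in advance.

**Lemma 2.4.** *Consider a collection of pairs $(F,x)$, and let*

$$H_\lambda(u)=a_\lambda G(u)+b_\lambda G(x)+c_\lambda(u-x),\qquad 0\le\lambda\le1,$$

*where the scalars do not depend on the pair. Suppose that there are constants $C\ge1$ and $\gamma\in\mathbb R$ such that each pair has a path $u(\lambda)$ with these properties:*

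1. *$H_\lambda(u(\lambda))=0$, $u(0)=x-\gamma G(x)$ and $u(1)=0$;*
2. *the path is $C$-Lipschitz;*
3. *$U(u(\lambda),1/C)\subseteq U(0,R)$, and $H_\lambda'$ is $C$-Lipschitz on the former ball;*
4. *$K=H_\lambda'(u(\lambda))$ satisfies (2.4).*

*Then, for every $\tau>0$, there is one frozen method that satisfies $\|\Phi(x)\|\le\tau$ for all the pairs, with substeps in $U(0,R)$.*

*Proof.* Write the polynomial of Lemma 2.3 as $P(z)=\sum_{i=0}^d\gamma_i(1-z)^i$, so that $\sum\gamma_i=1$. For a point $w$, define

$$w_0=w,\qquad w_{i+1}=w_i-H_\lambda(w_i),\qquad \Psi_\lambda(w)=\sum_{i=0}^d\gamma_iw_i.$$

Put $e=w-u(\lambda)$. By properties 1, 3 and 4 and induction on $i\le d$, there are $\delta_0,C_1>0$, depending only on $C$, such that $\|e\|\le\delta_0$ implies

$$w_i\in U(u(\lambda),1/C),\qquad \|w_i-u(\lambda)-(I-K)^ie\|\le C_1\|e\|^2.$$

Since $\|P(K)\|\le1/4$, there is a positive $\delta\le\min\{\delta_0,\tau\}$, depending only on $C$ and $\tau$, such that

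$$\|\Psi_\lambda(w)-u(\lambda)\|\le\tfrac12\|w-u(\lambda)\|\quad\text{whenever }\|w-u(\lambda)\|\le\delta.\tag{2.5}$$

Choose an integer $m\ge2C/\delta$, and set $z_0=u(0)$ and $z_k=\Psi_{k/m}(z_{k-1})$. Property 2 and (2.5) give $\|z_k-u(k/m)\|\le\delta/2$ by induction. In particular, $\|z_m\|\le\tau$.

It remains to see that this is a frozen method. Consider points of the form $x-\sum a_jG(y_j)$, with earlier points $y_j$ and coefficients independent of the pair. The point $z_0$ has this form. The form is preserved by $w\mapsto w-H_\lambda(w)$ and by fixed affine combinations. So $x\mapsto z_m$ is of type (1.4). $\square$

**Proof of Theorem 2.1.** By Lemma 2.2, it suffices to verify the hypotheses of Lemma 2.4 for $\|x\|=r$.

*Situation (a).* Put $b=Jx-F(x)$. Conditions (1.2) and (1.3) give

$$\|b\|\le r\int_0^1\|F'(x)-F'(\theta x)\|\,d\theta\le r^2\int_0^1\min\{L(1-\theta),\,1+\theta\}\,d\theta=\tfrac12\kappa r^2.$$

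The Newton point is $y=x-G(x)=J^{-1}b$, and $\|y\|\le\nu:=\nu(r)<2$.

We deform the linearization of $F$ at $x$ into $F$. With $\mu=1-\lambda$, let

$$H_\lambda(u)=\lambda G(u)+\mu(u-y).\tag{2.6}$$

Then $JH_\lambda(u)=u-T_\lambda(u)$, where $T_\lambda(u)=-\lambda N(u)+\mu(b-Eu)$. Define

$$\psi_\lambda(t)=\tfrac12\lambda t^2+\mu\big(rt+\tfrac12\kappa r^2\big).$$

By (2.3),
$$\|T_\lambda(u)\|\le\psi_\lambda(\|u\|),\qquad \|T_\lambda'(u)\|\le\psi_\lambda'(\|u\|).$$
Since $\psi_\lambda(\nu)=\frac12\lambda\nu^2+\mu\nu\le\nu$, the function $\psi_\lambda$ has a smallest nonnegative fixed point $t_\lambda$, and $t_\lambda\le\nu$.

Put $\bar t=(\nu+2)/2$. For all $\lambda$,

$$\bar t-\psi_\lambda(\bar t)\ge\min\{\bar t-\tfrac12\bar t^{\,2},\ (1-r)(\bar t-\nu)\}=:2\chi>0.$$

Convexity gives $\psi_\lambda(\bar t)\ge t_\lambda+\psi_\lambda'(t_\lambda)(\bar t-t_\lambda)$. As $0<\bar t-t_\lambda<2$, it follows that

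$$\psi_\lambda'(t_\lambda)=\lambda t_\lambda+\mu r\le1-\chi.\tag{2.7}$$

Thus $T_\lambda$ is a contraction of the closed ball of radius $t_\lambda$ into itself. Let $u(\lambda)$ be its fixed point. Then $u(0)=y$ and $u(1)=0$, which gives property 1.

Given $\lambda$ and $\lambda'$, label them so that $t_{\lambda'}\le t_\lambda$. Both fixed points lie in the ball on which $T_\lambda$ contracts. Hence

$$\chi\|u(\lambda)-u(\lambda')\|\le\|(T_\lambda-T_{\lambda'})(u(\lambda'))\|\le(\tfrac12\nu^2+\nu)|\lambda-\lambda'|\le4|\lambda-\lambda'|.\tag{2.8}$$

This is property 2. Property 3 holds because $\|u(\lambda)\|\le\nu<R$ and $H_\lambda'$ is Lipschitz with constant $L/(1-r)$.

Finally, for $K=H_\lambda'(u(\lambda))$ and any scalar $z$,

$$J(K-zI)=(1-z)I+\lambda N'(u(\lambda))+(\mu-z)E.\tag{2.9}$$

For $z=-t\le0$, the last two terms together have norm at most $1-\chi+tr$, by (2.7). Therefore $\|(K+tI)^{-1}\|\le2/\chi$ and $\|K\|\le2/(1-r)$. This is property 4.

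*Situation (b).* Choose $r'$ with $r<r'<\min\{R,r_H\}$. We claim that

$$\langle F'(u)^{-1}F(u),u\rangle\ge0\qquad(\|u\|<r').\tag{2.10}$$

For holomorphic maps, an inequality of this kind is the usual criterion for starlikeness [15].

Suppose first that $Lr'<1$. Then

$$F'(u)^{-1}F(u)=\int_0^1(I+M_\theta)^{-1}u\,d\theta,\qquad M_\theta=F'(\theta u)^{-1}\big(F'(u)-F'(\theta u)\big),$$

and

$$\|M_\theta\|\le\frac{L(1-\theta)\|u\|}{1-L\theta\|u\|}<1.$$

For $v=(I+M_\theta)^{-1}u$ we have $\langle v,u\rangle=\|v\|^2+\langle v,M_\theta v\rangle\ge0$. Integration gives (2.10).

Otherwise, $r'<2/\sqrt5$. Let $u\ne0$, and let $z$ solve $F'(u)^*z=u$. By (2.3),
$$\|u-z\|\le r'\|z\|,\qquad \|F(u)-u\|\le\tfrac12r'\|u\|.$$
The angle between $z$ and $F(u)$ is thus at most $\arcsin r'+\arcsin(r'/2)$. This is less than $\pi/2$, because $r'^2+r'^2/4<1$. So $\langle F(u),z\rangle\ge0$, which is again (2.10).

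Now take $H_\lambda(u)=G(u)-(1-\lambda)G(x)$, and solve

$$u'(\lambda)=-F'(u(\lambda))^{-1}F(x),\qquad u(0)=x.$$

The right-hand side is bounded and Lipschitz on $U(0,r')$, uniformly over the problems. Along the solution, $F(u(\lambda))=(1-\lambda)F(x)$. By (2.10), $\|u(\lambda)\|$ is therefore nonincreasing for $\lambda<1$. Hence the solution exists on $[0,1]$, is uniformly Lipschitz, and satisfies $\|u(\lambda)\|\le r$. Also $u(1)=0$, since $\|F(u)\|\ge\|u\|/2$ on this ball.

Properties 1–3 follow. For $K=J^{-1}F'(u(\lambda))$ and $t\ge0$, we have
$$\|J(K+tI)-(1+t)I\|\le(1+t)r.$$
So (2.4) holds with the constant $2/(1-r)$, which is property 4. $\square$

In the main case $L_0=L$, the Banach space method can be written down without Runge's theorem.

**Theorem 2.5.** *Let $L_0=L$, $R\ge2/L$, $0<\varepsilon\le1/2$ and $r=(1-\varepsilon)\rho/L$. Put*

$$h=\frac{\varepsilon}{676},\qquad M=\frac{52}{\varepsilon},\qquad k=\Big\lceil\frac{16\ln(2M)}{h\varepsilon}\Big\rceil,\qquad m=\Big\lceil\frac{384M^2}{\varepsilon^2}\Big\rceil.$$

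*Starting from $w=y=x-F'(x)^{-1}F(x)$, perform the update*

$$w\leftarrow w-h\big[\lambda F'(x)^{-1}F(w)+(1-\lambda)(w-y)\big]\tag{2.11}$$

*$k$ times for each of $\lambda=1/m,2/m,\dots,1$, and then $4pk$ more times with $\lambda=1$. Finish with $p-1$ steps $w\leftarrow w-F'(x)^{-1}F(w)$. This frozen method satisfies the conclusions of Theorem 2.1 in every Banach space. It uses $O\big((\varepsilon^{-4}+p)\,\varepsilon^{-2}\ln(1/\varepsilon)\big)$ function values per iteration.*

*Proof.* We keep the notation of situation (a), with $L=\kappa=1$ and $\|x\|=r$. Put $g=\sqrt{\lambda\mu}$. For $\lambda>0$, the number $t_\lambda$ is the smaller root of
$$\lambda t^2-2(1-\mu r)t+\mu r^2=0.$$
The product of the roots is $\mu r^2/\lambda$. Hence $\lambda t_\lambda\le rg$, and this also holds for $\lambda=0$.

We claim that

$$\rho\,(g+|\mu-z|)\le|1-z|\qquad(\operatorname{Re}z\le0).\tag{2.12}$$

Let $d=|\mu-z|\ge\mu$. Since $|1-z|^2\ge d^2+1-\mu^2$, it suffices to show that

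$$f(d):=\rho^{-2}(d^2+1-\mu^2)-(d+g)^2\ge0.$$

Here $\rho^{-1}=(1+\sqrt2)/2$ and $\rho^{-2}>1.457$.

If $\mu\le5/6$, the Cauchy–Schwarz inequality gives

$$(d+g)^2\le\Big(1+\frac{\mu}{1+\mu}\Big)(d^2+1-\mu^2),$$

and the first factor is at most $16/11<\rho^{-2}$.

If $\mu\ge5/6$, then $g\le\mu/\sqrt5\le(\rho^{-2}-1)\mu$, so $f$ is nondecreasing for $d\ge\mu$. Moreover, $(\mu-\frac12)^2+g^2=\frac14$ implies $\mu+g\le\rho^{-1}$, so $f(\mu)\ge0$. This proves (2.12).

Taking $z=0$ shows that (2.7) and (2.8) hold with $\chi=\varepsilon$. From (2.9) and (2.12) we obtain

$$\|(K-zI)^{-1}\|\le2/\varepsilon\quad(\operatorname{Re}z\le0),\qquad \|K\|<12.$$

The spectrum of $K$ thus lies inside the convex set $\{|z|\le13,\ \operatorname{Re}z\ge\varepsilon/4\}$, and the resolvent has norm at most $4/\varepsilon$ on its boundary. On this set,

$$|1-hz|^2\le1-\tfrac12h\varepsilon+169h^2=1-\tfrac14h\varepsilon.$$

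The Cauchy integral formula gives $\|(I-hK)^j\|\le M\theta^j$ for $j\ge0$, where $\theta=1-h\varepsilon/8$.

Introduce the norm
$$|v|_\lambda=\sup_{j\ge0}\theta^{-j}\|(I-hK)^jv\|,\qquad \|v\|\le|v|_\lambda\le M\|v\|.$$
The derivative $H_\lambda'$ is $6$-Lipschitz. One update (2.11) therefore changes $e=w-u(\lambda)$ into a vector $e_+$ with

$$|e_+|_\lambda\le(\theta+3hM|e|_\lambda)\,|e|_\lambda\le\Big(1-\frac{h\varepsilon}{16}\Big)|e|_\lambda,\qquad\text{provided }|e|_\lambda\le\frac{\varepsilon}{48M}.$$

These points lie in $U(0,2)$, because $\nu\le2(1-\varepsilon)^2\le 2-2\varepsilon$. Thus a block of $k$ updates satisfies (2.5) with $\delta=\varepsilon/(48M^2)$.

By (2.8) and the choice of $m$, consecutive points $u(j/m)$ are at most $\delta/2$ apart. As in Lemma 2.4, the first $m$ blocks give $\|w\|\le\delta/2\le r/2$. The next $4p$ blocks give $\|w\|\le\frac12r\,16^{-p}$. Since $A<9$, Lemma 2.2 applies. The number of function values is $(m+4p)k+p$. $\square$

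## 3. Optimality of the radius

The upper bound holds for a much wider class than (1.4). It is enough to describe the methods when $Y=X$.

**Definition 3.1.** A *Newton-type method* starts with the point $x_0$ and the operator $I$. From points $y,z$, vectors $v,v_i$ and operators $B$ that it has already formed, it may form:

- the vectors $F(y)$, $y-z$ and $Bv$, and linear combinations of vectors;
- the points $y+v$;
- the operators $F'(y)$, $F^{(j)}(y)(v_1,\dots,v_{j-1},\cdot)$ and $\int_0^1F'(y+\theta(z-y))\,d\theta$;
- the rank-one operators $\varphi(\cdot)v$, where $\varphi\in X^*$;
- linear combinations and products of operators, and their inverses when these exist.

The scalars and the functionals $\varphi$ may be chosen by any rule. Each iterate is a point obtained after finitely many operations.

This class contains the frozen methods and the Chebyshev–Halley and Jarratt families. It also contains damped Newton methods with any line search, Anderson acceleration, and Broyden's method started from $I$ or $F'(x_0)$. The operations do not include adjoints, as used in the Levenberg–Marquardt method, or coordinatewise updates.

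A space $X$ is *not uniformly non-square* if, for every $\delta>0$, it contains unit vectors $e_1,e_2$ with $\|e_1\pm e_2\|>2-\delta$. Examples are $\mathbb R^N$, $N\ge2$, with the maximum norm or the sum norm. By a theorem of James [10], every nonreflexive space is also an example.

**Theorem 3.2.** *Suppose that $X$ is not uniformly non-square, and let $r>\rho/L$. Then there are a quadratic operator $F:X\to X$, a point $x_0$ and a closed affine hyperplane $S$ such that:*

1. *(1.2) and (1.3) hold on all of $X$, with $x^*=0$ and $L_0=L$;*
2. *$\|x_0\|<r$, $F'(x_0)$ is invertible, and $0\notin S$;*
3. *every point formed from $x_0$ by any Newton-type method lies in $S$.*

*Proof.* By dilation we may take $L=1$. Choose $e_1,e_2$ as above, and functionals $f_\pm$ of norm one with $f_\pm(e_1\pm e_2)>2-\delta$. The four numbers $f_+(e_1)$, $f_+(e_2)$, $f_-(e_1)$ and $-f_-(e_2)$ lie in $(1-\delta,1]$. Put

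$$\xi=\tfrac12(f_++f_-),\qquad\eta=\tfrac12(f_+-f_-).$$

Then $|\xi(u)|+|\eta(u)|=\max|f_\pm(u)|\le\|u\|$.

With $a=\sqrt2-1$, define

$$\ell=\xi-a\eta,\qquad\sigma=a\xi+\eta.$$

Both $\ell(e_1)$ and $\sigma(e_2)$ tend to $1$ as $\delta\to0$. Since $1-a^2=2a=\rho$,

$$\ell(u)\sigma(v)+\sigma(u)\ell(v)=\rho\,\big[\xi(u)\xi(v)+\xi(u)\eta(v)+\eta(u)\xi(v)-\eta(u)\eta(v)\big].$$

Consequently,

$$|\ell(u)\sigma(v)+\sigma(u)\ell(v)|\le\rho\,\|u\|\,\|v\|.\tag{3.1}$$

Set

$$w=\frac{e_1}{\ell(e_1)},\qquad c=\rho\|w\|,\qquad F_0(u)=u-\frac{\ell(u)\sigma(u)}{c}\,w,$$

$$S=\{u:\sigma(u)=c\},\qquad x_0=\frac{c\,e_2}{\sigma(e_2)}\in S.$$

We have $F_0(0)=0$ and $F_0'(0)=I$, and $F_0'$ is $1$-Lipschitz by (3.1). Also $\|x_0\|\to\rho$ as $\delta\to0$. Fix $\delta$ so small that $\|x_0\|<\min\{r,1\}$. Then $J=F_0'(x_0)$ is invertible.

For $u\in S$ we have $F_0(u)=u-\ell(u)w\in\ker\ell$. Differentiating along $S$ shows that $J$ maps $V=\ker\sigma$ into $\ker\ell$. Both subspaces have codimension one, so $JV=\ker\ell$. The operator $F=J^{-1}F_0$ satisfies assertions 1 and 2, and

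$$F(S)\subseteq V.\tag{3.2}$$

We show by induction that all points formed by a Newton-type method lie in $S$, all vectors lie in $V$, and all operators map $V$ into $V$. This holds for $x_0$ and $I$. By (3.2), the values of $F$ on $S$ lie in $V$, and so do its derivatives at points of $S$ in directions from $V$. This covers every operation that involves $F$.

The other operations are immediate, except for inversion. If $B$ is invertible and $BV\subseteq V$, then $BV$ has codimension one in $X$. Hence $BV=V$ and $B^{-1}V=V$. This proves assertion 3. $\square$

We can now state the main result.

**Theorem 3.3.** *Let $R\ge2/L_0$ and $p\ge2$. Let $r^*(X)$ be the supremum of the radii on $X$ of all Newton-type methods. Let $r_p^*(X)$ be the supremum for frozen methods of order at least $p$.*

*(a) If $X$ is not uniformly non-square, then*
$$r_B\le r_p^*(X)\le r^*(X)\le\rho/L_0.$$
*In particular, for $L_0=L$,*

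$$r_p^*(X)=r^*(X)=\frac{2(\sqrt2-1)}{L}.$$

*(b) If $X$ is a Hilbert space, then*
$$r_H\le r_p^*(X)\le r^*(X)\le1/L_0.$$
*In particular, for $L_0=L$,*

$$r_p^*(X)=r^*(X)=\frac1L.$$

*The upper bound $1/L_0$ holds for every method in every Banach space.*

*Proof.* The lower bounds follow from Theorem 2.1. The upper bound in (a) follows from Theorem 3.2, applied with $L_0$ in place of $L$.

For the last assertion, choose $e\in X$ and $\varphi\in X^*$ with $\|e\|=\|\varphi\|=\varphi(e)=1$, and put

$$F(u)=u-\tfrac12L_0\,\varphi(u)^2e.$$

This operator vanishes at $0$ and at $2e/L_0$. Its derivatives there are $I$ and $I-2\varphi(\cdot)e$. The latter is its own inverse and sends $e$ to $-e$. So both zeros satisfy (1.2) and (1.3) on all of $X$.

The point $e/L_0$ is at distance $1/L_0$ from each zero. A method with a larger radius, started there, would have to converge to both. $\square$

**Remark 3.4.**

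1. For $L_0<L$ we have not found the exact value. Whatever the size of $L$, it lies between $0.666/L_0$ and $0.829/L_0$ in case (a), and between $0.894/L_0$ and $1/L_0$ in case (b). By contrast, $L_0r_A\to0$ as $L/L_0\to\infty$.

2. The analysis in [2] shows that no substep increases the error. No argument of that kind can go beyond $2/(3L)$ for frozen methods in general Banach spaces when $L_0=L$. Indeed, take (1.5) and $x=(0,r)$ with $2/3<r<1$. The first substep different from $x$ has the form $(t\nu(r),(1-t)r)$ with $t\ne0$. Its norm exceeds $r$, because $\nu(r)>r$. A larger radius thus requires substeps that move away from $x^*$. This is why we impose (1.3) on a ball larger than the ball of starting points; in [2] it is needed only within $U(x^*,1/L_0)$.

3. In the plane with the sum norm, no frozen method of order greater than one attains the supremum. For (1.5) and $x_0=(0,\rho)$, the substeps coincide with those for the linearization of $F$ at $x_0$. The method is exact for affine operators, so $\Phi(x_0)=(2,0)$. This zero is simple and hence attracting. By continuity, a whole neighborhood of $x_0$ converges to it.

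4. The constant $2(\sqrt2-1)$ is known from lower bounds for the norms of symmetrized products and Jordan elementary operators [4, 14]. Inequality (3.1) is an extremal configuration of that kind.

## 4. Numerical examples

The first example shows that Newton's radius can be exceeded with few substeps if the derivative is updated. The other two evaluate the radii (2.1).

**Example 4.1.** Let $L_0=L$ and $R\ge2/L$. The method

$$\begin{cases}y_n=x_n-F'(x_n)^{-1}F(x_n),\\ z_n=y_n-\big(6F'(x_n)+F'(y_n)\big)^{-1}F(y_n),\\ x_{n+1}=z_n-F'(z_n)^{-1}F(z_n)\end{cases}$$

has order at least four and radius at least $0.7/L$ in every Banach space. Its second substep is one Newton step for (2.6) with $\lambda=1/7$.

To check this, normalize as in Section 2, drop the index $n$, and let $\|x\|\le0.7$. Then

$$\|y\|\le\tfrac{49}{60},\qquad \|F(y)\|\le\tfrac{8281}{7200},\qquad\|(6J+F'(y))^{-1}\|\le\tfrac{60}{119}.$$

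Hence $\|z-y\|<0.58$ and $Z:=\|z\|<1.4$. The identity

$$7z+N(z)+6Ez-6b=F(z)-F(y)-F'(y)(z-y)$$

gives

$$2.8Z-\tfrac12Z^2\le1.47+\tfrac12(0.58)^2=1.6382.$$

The left-hand side increases on $[0,1.4]$, and at $Z=2/3$ it equals $74/45>1.644$. Thus $Z<2/3$, and the next iterate has norm at most $Z^2/(2(1-Z))<2/3$.

The scaling argument of Lemma 2.2 now yields $\|x_{n+1}\|\le\frac{20}{21}\|x_n\|$. Finally, $y$ and $z$ are $O(\|x\|^2)$, so $\|x_{n+1}\|=O(\|x_n\|^4)$.

**Example 4.2.** On the unit ball of $C[0,1]$, consider

$$F(\phi)(t)=\phi(t)-5\int_0^1t\,\theta\,\phi(\theta)^3\,d\theta.$$

Here $x^*=0$, $R=1$, $L_0=7.5$ and $L=15$. The radii reported in [2] are $0.0101$ for the fourth-order family and $r_A=0.0667$ for Newton's method.

We have $\kappa=5/3$ and $r_B=0.10127\ldots$. So there are frozen methods of every order, using more function values, with radius at least $0.1012$. By Theorem 3.3, these constants cannot guarantee a radius above $\rho/L_0=0.11045\ldots$ for any Newton-type method on $C[0,1]$.

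**Example 4.3.** For Kepler's equation $x-0.9\sin x-0.1=0$, we have $x^*\approx0.63084$, and (1.2) and (1.3) hold on $\mathbb R$ with $L_0=L\approx3.294$. The radii in [2] are $0.00805$ for the fourth-order family and $0.2024$ for Newton's method. Theorem 2.1(b) gives frozen methods of every order for each radius below $1/L\approx0.3036$. No larger radius can be deduced from this Lipschitz constant alone.
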